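# Sharp Generalization Analysis for Controllable Learning on Random Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable learner changes its behavior at test time by passing embeddings, gates, or hypernetwork-generated weight updates to a backbone network. We determine the statistical cost of this freedom for a Gaussian backbone of fixed depth and arbitrary width. The controls may change the features by a constant amount, so the network cannot be linearized. For every bounded Lipschitz activation, controls of rank $r$ have fat-shattering dimension $\widetilde O(r^2/\gamma^2)$ at margin $\gamma$. This gives a generalization bound of order $\widetilde O(r/\sqrt n)$ that holds for all task requirements at once and depends on neither the width nor the number of task targets. The law is sharp in both parameters: with two hidden layers and polylogarithmic norms, rank-$r$ controls shatter $r^{2-\alpha}/\gamma^2$ points, for any fixed $\alpha>0$. For the unclipped ReLU we obtain the same lower bound and the upper bound $\widetilde O(r^2/\gamma^4)$. The main tool is a contraction inequality for a random layer, in a metric in which feature maps can be subsampled at the Monte Carlo rate.

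## 1. Introduction

In controllable learning, a task requirement $z$ arrives after training, and a control function turns it into a modification of the model. Zhang et al. (2025) formalized this setting. They sought bounds of order $\widetilde O(1/\sqrt n)$ that are free of the dimensions and of the number $c$ of task targets, and that distinguish embedding-based from hypernetwork-based control.

A user who chooses $z$ after inspecting the model needs a guarantee that is uniform over controls. In the Rademacher calculations of Zhang et al. (2025), the supremum over the controlled representation is taken outside the expectation over signs, so they do not account for this choice. Lipschitz continuity alone cannot give a uniform dimension-free bound (Magen & Shamir, 2023, Theorem 3).

Two questions therefore remain: 1) Is the rate $\widetilde O(1/\sqrt n)$ attainable uniformly over the controls of a deep, wide backbone? 2) How much more does a hypernetwork cost than an embedding? We answer both for Gaussian backbones with bounded activations. Our contributions are the following.

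- We prove a contraction inequality for a controlled Gaussian layer. It needs no smoothness, and it shows that a network of any width is simulated to accuracy $\gamma$ by one of width $\widetilde O(r/\gamma^2)$.
- We bound the capacity of all embeddings, gates and rank-$r$ updates together by $\widetilde O(r^2/\gamma^2)$. Earlier bounds for this class grow linearly with the width.
- We prove a nearly matching lower bound on the Gaussian backbone itself. The cost of a hypernetwork is thus quadratic in its rank, although its parameter count and squared Frobenius norm are linear in the rank.

## 2. Related Work

**Controllable learning.** Embedding-based methods alter the inputs or rescale hidden units (Chang et al., 2023). Hypernetwork-based methods generate weights (Chen et al., 2023), and low rank is a common constraint on weight updates (Hu et al., 2022). Galanti & Wolf (2020) compare the two families in terms of approximation.

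**Distance from a reference network.** At width $h$ and with bounded spectral norms, the results of Bartlett et al. (2017) and Neyshabur et al. (2018) give capacity $\widetilde O(hr/\gamma^2)$ for rank-$r$ updates. Parameter counting gives $\widetilde O(hr)$. The bound of Daniely & Granot (2019) for smooth activations also contains the width. For one hidden layer, the width can be removed, at least up to logarithms (Magen & Shamir, 2023; Daniely & Granot, 2024; see also Lei & Xie, 2026). The capacity of the updates is then $\widetilde O(r/\gamma^2)$. Nagarajan & Kolter (2019) asked whether distance from a random initialization controls generalization in deep networks.

**Techniques.** Sampling neurons goes back to Maurey (Pisier, 1981). Our gradual revelation of a Gaussian matrix is in the spirit of stochastic localization (Eldan, 2013), and our normalized subspaces resemble Forster's (2002) isotropic position. The lower bound uses local decoding of Reed–Muller codes (see Yekhanin, 2012). Briët et al. (2012) used locally decodable codes for a related purpose in Banach space theory.

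## 3. Preliminaries

We write $\|\cdot\|$ for Euclidean and spectral norms, and $C$ for sufficiently large absolute constants. The notation $\widetilde O$ hides logarithms of the sample size and treats the depth and norm bounds as fixed.

### 3.1. Controllable Learning

The backbone consists of $W_1,\dots,W_L\in\mathbb R^{h\times h}$. Inputs lie in the unit ball of $\mathbb R^h$, with shorter inputs padded by zeros. Let $\sigma_h(y)=\sigma(\sqrt h\,y)/\sqrt h$, applied coordinatewise. This is the usual scaling, with all vectors divided by $\sqrt h$.

Fix an integer $r\ge1$ and a number $\Lambda\ge1$. A *control* is a tuple $\theta=(\Delta_l,a_l,g_l)_{l\le L}$ with
$$\operatorname{rank}\Delta_l\le r,\qquad \|\Delta_l\|,\ \|a_l\|\le\Lambda,\qquad g_l\in[-1,1]^h .$$
The controlled layers and the function class are
$$T_l(y)=g_l\odot\sigma_h\big((W_l+\Delta_l)y+a_l\big),\qquad
\mathcal F_W=\{x\mapsto\langle u,T_L\circ\dots\circ T_1(x)\rangle:\ \theta,\ \|u\|\le1\}.$$
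A *controllable learner* assigns to each requirement $z$ predictors $f^z_1,\dots,f^z_c\in\mathcal F_W$. The assignment is arbitrary and may depend on the backbone and the training data.

### 3.2. Related Evaluation Metrics

We use the surrogate weighted Hamming loss $\frac1c\sum_j v_j\ell_j(f_j^z(x),y_j)$. Each $\ell_j$ takes values in $[0,M]$ and is $\mu$-Lipschitz in its first argument. The weights satisfy $|v_j|\le V$ and may also be chosen at test time. The expected risk is $R$, and the empirical risk on $n$ i.i.d. examples is $\widehat R$.

### 3.3. Related Complexity Measures

**Definition 3.1.** Points $x_1,\dots,x_k$ are *$\gamma$-shattered with thresholds $s_i$* if for each $\chi\in\{\pm1\}^k$ some $f\in\mathcal F_W$ satisfies $\chi_i(f(x_i)-s_i)\ge\gamma$ for all $i$. We write $\operatorname{fat}_\gamma(\mathcal F_W,X)$ for the largest size of a shattered subset of $X$.

**Definition 3.2.** For an orthogonal projection $P$ on $\mathbb R^h$, let $P^\perp=I-P$ and
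$$D_P(y,y')^2=\|P(y-y')\|^2+\big(\|P^\perp y\|-\|P^\perp y'\|\big)^2 .$$
Fix an integer $b\ge1$. For $\Phi,\Phi'\in\mathbb R^{h\times n}$ with columns $\phi_i,\phi'_i$, and for $A\subseteq[n]$, the *projection distance* is given by
$$d_A(\Phi,\Phi')^2=\sup_P\ \frac1{b+\operatorname{rank}P}\cdot\frac1n\sum_{i\in A}D_P(\phi_i,\phi_i')^2 .$$

This is a pseudometric. The quantity $D_P(y,y')$ increases with the range of $P$ and is at most $\|y-y'\|$. Two feature maps can be close in $d_A$ even when all corresponding columns are far apart.

## 4. General Bounds for Controllable Learning

All proofs are in the appendix.

**Assumption 4.1.** The entries of the $W_l$ are i.i.d. $N(0,1/h)$, independent of the data.

**Assumption 4.2.** The activation $\sigma$ is 1-Lipschitz, $\sigma(0)=0$, and one of the following holds.

- **(B)** $|\sigma|\le\kappa$, where $\kappa\ge1$. Examples are clipped ReLU, hard tanh and tanh.
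- **(H)** $\sigma$ is positively homogeneous. Examples are ReLU and leaky ReLU. In this case we set $\kappa=1$.

In the next two lemmas, $n\ge3$ and $r\le b\le p\le\min(n,h)$ are integers. Layers act on matrices column by column.

**Lemma 4.3 (Contraction).** *Let $L,\Lambda,B\in[1,n]$. Let $T$ be one layer, with a fixed control and Gaussian matrix $W$. Let $\Phi,\Phi'$ be fixed matrices with column norms at most $B$, and suppose $d_A(\Phi,\Phi')\le\varepsilon$ with $B/\sqrt p\le\varepsilon\le1$. There is a fixed set $A'\subseteq A$ with $|A\setminus A'|\le n/(8L)$ such that, outside an event of probability $n^{-hb}$,*
$$\|W\|\le3\quad\Longrightarrow\quad d_{A'}(T\Phi,T\Phi')\le C\Lambda\sqrt L\,(\ln n)^7\varepsilon .$$

**Lemma 4.4 (Sampling).** *Suppose that a probability vector $\pi$ on $[h]$ satisfies*
$$\frac1n\sum_i\Phi_{ji}^2+\frac1b\max_i\Phi_{ji}^2\le H^2\pi_j\qquad\text{for all }j. \tag{1}$$
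*Let $S\in\mathbb R^{p\times h}$ have i.i.d. rows $e_j^\top/\sqrt{p\pi_j}$ with $j\sim\pi$. Put $\varepsilon=CH(\ln n)^3/\sqrt p$. With probability at least $1-1/n$, there is a linear isometry $U:\mathbb R^p\to\mathbb R^h$ with $d_{[n]}(\Phi,US\Phi)\le\varepsilon$, and $\|S\phi_i\|\le\|\phi_i\|+\sqrt b\,\varepsilon$ for all $i$.*

Because the bound in Lemma 4.3 is linear in $\varepsilon$, the rate $p^{-1/2}$ survives any fixed number of layers. Define
$$K_n=(C\Lambda L\ln n)^{CL},\qquad
\mathcal C(\gamma)=\begin{cases}\kappa^2r^2/\gamma^2&\text{under (B)},\\ r^2/\gamma^4&\text{under (H)}.\end{cases}$$

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold. Fix a set $X$ of $n\ge3$ inputs, $\gamma\in[1/n,1]$ and $t>0$. With probability at least $1-e^{-t}-Le^{-h/2}$,*
$$\operatorname{fat}_\gamma(\mathcal F_W,X)\le K_n\big(\mathcal C(\gamma)+t\big).$$

**Theorem 4.6.** *Let Assumptions 4.1 and 4.2(B) hold, with $n\ge3$ and $0<\delta<1$. With probability at least $1-\delta-Le^{-h/2}$ over the backbone and the sample, every controllable learner, requirement $z$ and choice of weights $v$ satisfy*
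$$|R(f^z)-\widehat R(f^z)|\le V(\mu+M)K_n\left(\frac{\kappa r}{\sqrt n}+\sqrt{\frac{\ln(2/\delta)}n}\right).$$
*Under (H), the same holds with $\sqrt r/n^{1/4}$ in place of $\kappa r/\sqrt n$.*

*Remark 4.7.* The right-hand side contains neither $h$, nor $c$, nor the dimension of $z$, nor the complexity of the control function. Theorem 4.5 under (B) replaces the width in the earlier bound $hr/\gamma^2$ by the rank. Informally, a control carries $\widetilde O(r)$ bits per neuron, and only $\widetilde O(r/\gamma^2)$ neurons are needed to predict its effect.

## 5. Bounds for Typical Controllable Learning Methods

### 5.1. Embedding-based Methods

Concatenating an embedding $\psi(z)$ to the input adds a vector $a_1$ to the first preactivation. Steering vectors in later layers are the $a_l$, and feature-wise gates are the $g_l$. None of these methods uses $\Delta_l$, so Theorem 4.6 applies with $r=1$. Under (B), the generalization gap is $\widetilde O(1/\sqrt n)$, the same order as for a linear head alone.

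### 5.2. Hypernetwork-based Methods

For a hypernetwork that outputs rank-$r$ updates, the factor $r^2$ is necessary.

**Theorem 5.1.** *Let $L=2$ and let Assumption 4.1 hold. Let $\sigma$ be 1-Lipschitz and equal to $\max(t,0)$ on $[-1,1]$. For every $\alpha\in(0,1)$ there is $r_0$ with the following property. If*
$$r\ge r_0,\qquad \Lambda\ge(\ln r)^{9/\alpha},\qquad \gamma\le(\ln r)^{-5/\alpha},\qquad h\ge r/\gamma^2,$$
*then some fixed set of at least $r^{2-\alpha}/\gamma^2$ inputs is $\gamma$-shattered by $\mathcal F_W$, with thresholds zero, with probability at least $1-(h+1)e^{-\gamma^2h}$.*

*Remark 5.2.* The clipped ReLU satisfies the hypotheses of both Theorem 4.5(B) and Theorem 5.1. Hence neither exponent in $r^2/\gamma^2$ can be lowered in a bound that is polynomial in $\Lambda$ and $\ln n$.

For $\gamma$ of inverse polylogarithmic size in $r$, the construction needs no gates, and it has $\|\Delta_l\|_F^2\le r\Lambda^2$. A width-free capacity bound that is polynomial in the spectral norms and $1/\gamma$ must therefore depend on essentially the *fourth* power of the Frobenius distance from a Gaussian initialization. For one hidden layer, the second power suffices.

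## 6. Discussion

The results have three limits. The factor $K_n$ grows at least exponentially with the depth. The backbone is Gaussian, so pretraining is covered only when it can be absorbed into the control. For the unclipped ReLU, the exponent of $r$ is determined, but the exponent of $1/\gamma$ is only shown to lie between 2 and 4. This gap arises because an unbounded activation can concentrate the representation on a few neurons, whose weights may then carry more than the average amount of information.

## 7. Conclusion

On a random backbone with a bounded Lipschitz activation, uniform generalization over rank-$r$ controls to accuracy $\varepsilon$ requires only $\widetilde O(r^2/\varepsilon^2)$ examples, whatever the width and the number of task targets. The underlying capacity bound is optimal in both exponents.

# A. Appendix

## A.1. Appendix Outline

Section A.2 lists standard tools. Sections A.3 and A.4 prove the two lemmas, Sections A.5 and A.6 prove the upper bounds, and Section B proves the lower bound. Throughout, $\lambda=\ln n$, and $\Omega$ is the event that $\|W_l\|\le3$ for all $l$.

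## A.2. Preliminaries

For (F1), (F2) and the Sauer–Shelah lemma, see Vershynin (2018).

**(F1)** If $f$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le K^2$ and $\Pr(f>\mathbb Ef+K\sqrt{2u})\le e^{-u}$. For $m$ such functions, $\mathbb E\max_j(f_j-\mathbb Ef_j)^2\le CK^2\ln(2m)$. Also, $\Pr(\Omega^c)\le Le^{-h/2}$.

**(F2)** (Matrix Bernstein.) Let $X_k$ be independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le a$ and $\|\sum\mathbb EX_k\|\le1$. Then $\|\sum(X_k-\mathbb EX_k)\|\le C(\sqrt{au}+au)$ with probability at least $1-2de^{-u}$.

**(F3)** For a class bounded by $B$ on $n$ points, and $\gamma\le B$, we have $\ln\mathcal N_\infty(\gamma)\le C(1+\operatorname{fat}_{\gamma/4})\ln^2(CnB/\gamma)$ (Anthony & Bartlett, 1999, Theorem 12.8). If the class contains $0$, Dudley's inequality bounds its empirical Rademacher complexity by $4a+12n^{-1/2}\int_a^B\sqrt{\ln\mathcal N_\infty(\gamma)}\,d\gamma$ for any $a\in(0,B]$.

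**(F4)** We have $\sum_{i\le n/4}\binom ni\le2^ne^{-n/8}$. By Sauer–Shelah, a subset of $\{\pm1\}^n$ of density greater than $e^{-n/8}$ shatters more than $n/4$ coordinates.

**(F5)** If $\nu(E)\ge1/2$, then $Q(E)\ge\exp(-2\,\mathrm{KL}(\nu\|Q)-2)$. If $Q$ is a product measure and an independent random set $J$ contains each coordinate with probability at most $a$, then $\mathbb E\,\mathrm{KL}(\nu_J\|Q_J)\le a\,\mathrm{KL}(\nu\|Q)$. The first statement is data processing. The second is Shearer's inequality, which follows from the chain rule and convexity.

**(F6)** Consider networks of width $w$, with inputs of norm at most 2 and with backbone and control norms at most $\Lambda'\ge1$. For $\eta\le1$, there is a set of pairs $(\theta,u)$, independent of the backbone, that approximates all outputs within $\eta$ and has log-cardinality at most $CL^2wr\ln(2\Lambda'/\eta)$. To see this, factor each $\Delta_l$ into two $w\times r$ matrices and take volumetric nets, using the spectral norm for the factors and the sup norm for the gates. The output is $(C\Lambda')^{CL}$-Lipschitz in these parameters.

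## A.3. Proof of Lemma 4.3

**Proof Sketch.** We reveal $W$ on subspaces of doubling dimension. At dimension $k$, the two feature maps differ by about $\sqrt k\,\varepsilon$. The directions not yet revealed have normalized operator norm $k^{-1/2}$. These factors cancel, so each scale contributes about $\varepsilon$.

Put $\zeta=1/n\le\varepsilon$ and $e_i=\phi'_i-\phi_i$. Write $F(y)=g\odot\sigma_h(y)$, which acts coordinatewise and is 1-Lipschitz.

**Step 1: Smoothed distances.** For a standard Gaussian $\xi\in\mathbb R^h$, define
$$\rho_v(y,\tau)=\Big(\zeta^2+\mathbb E\|F(y+\tau\xi/\sqrt h)-v\|^2\Big)^{1/2}.$$
This is 1-Lipschitz in $y$ and in $\tau$. We claim that if $\tau\le n$, $\|w\|_\infty\le s/\sqrt h$ and $|\tau-\tau'|\le s$, then
$$y\mapsto\rho_v(y,\tau)-\rho_v(y+w,\tau')\quad\text{is }\min(2,\,C\lambda s/\tau)\text{-Lipschitz}.\tag{2}$$
We may assume $s<\tau/2$. Write $\rho^2=\zeta^2+h^{-1}\sum_j\mathbb Ef_j^2$, where $f_j$ is a 1-Lipschitz function evaluated at $\sqrt h\,y_j+\tau\xi_j$. Then $\nabla\rho=m/(\sqrt h\rho)$, where $m_j=\mathbb Ef_jf_j'$ and $\|m\|\le\sqrt h\rho$.

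Differentiate along the segment from $(y,\tau)$ to $(y+w,\tau')$. The logarithmic derivative of the $j$-th Gaussian density is at most $3(s/\tau)(1+\xi_j^2)$ in absolute value. Cauchy–Schwarz gives $\|\dot m\|\le C(s/\tau)\sqrt h\rho$. Splitting at $\xi_j^2=C\lambda$ and using $\|f_j\|_{L^4}\le\|f_j\|_{L^2}+Cn$ gives
$$\mathbb Ef_j^2\xi_j^2\le C\lambda\,\mathbb Ef_j^2+n^{-4}\|f_j\|_{L^4}^2\le C\lambda(\mathbb Ef_j^2+\zeta^2).$$
Hence $|\dot\rho|\le C\lambda(s/\tau)\rho$. The derivative of $\nabla\rho$ along the segment therefore has norm at most $C\lambda s/\tau$, which proves (2).

**Step 2: Nested subspaces.** Let $k_t=2^tb$, and let $t_*\le C\lambda$ be the first index with $k_{t_*}>p$. We construct increasing projections $P_0,\dots,P_{t_*}=I$ such that, for $t<t_*$,
$$\operatorname{rank}P_t\le C\lambda k_t,\qquad
\frac1n\sum_{i\in A}\tilde\phi_{ti}\tilde\phi_{ti}^\top\preceq\frac I{k_t},\qquad
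\tilde\phi_{ti}:=\frac{P_t^\perp\phi_i}{(\|P_t^\perp\phi_i\|^2+\zeta^2)^{1/2}}.\tag{3}$$
Start with the span of the rows of $\Delta$ and the top $b$ left singular vectors of $(e_i)_{i\in A}$. At stage $t$, while some unit vector orthogonal to the current subspace violates the matrix inequality, add it to the subspace. Each addition lowers $n^{-1}\sum_{i\in A}\ln(\|P^\perp\phi_i\|^2+\zeta^2)$ by at least $1/k_t$. This potential ranges over an interval of length $C\lambda$, which proves the rank bound.

Testing $d_A$ with the projection onto the top $b$ singular vectors shows that the $(b+1)$-st squared singular value is at most $2n\varepsilon^2$. Therefore
$$\frac1n\sum_{i\in A}P_0^\perp e_ie_i^\top P_0^\perp\preceq2\varepsilon^2I.\tag{4}$$

Put $\bar\varepsilon=C\sqrt L\lambda\varepsilon$ and $s_t=\bar\varepsilon\sqrt{k_t}$. Let $A'$ consist of those $i\in A$ with
$$D_{P_t}(\phi_i,\phi_i')\le s_t\qquad\text{for all }t\le t_*.\tag{5}$$
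For $t=t_*$ this is automatic, since $2B\le2\varepsilon\sqrt p$. Markov's inequality for the other $t$ gives $|A\setminus A'|\le n/(8L)$. Below, $i\in A'$, and $\|Z\|_n^2=n^{-1}\sum_{i\in A'}Z_i^2$.

**Step 3: Revealing the matrix.** Let $Q_t=P_{t+1}-P_t$ and $m_*=\lceil C\lambda\rceil$. Set $c_m=2^{-m}$ for $1\le m<m_*$ and $c_{m_*}=2^{1-m_*}$. Then $\sum c_m=1$ and $B\sqrt{c_{m_*}}\le\zeta$.

Number the pairs $(t,m)$, with $0\le t<t_*$, lexicographically by $\nu=1,\dots,\nu_*$. Here $\nu_*\le C\lambda^2$. Put $O_\nu=\sqrt{c_m}Q_t$. With independent standard Gaussian matrices $G_\nu$, we may realize
$$W=h^{-1/2}\Big(G_0P_0+\sum_\nu G_\nu O_\nu\Big).$$
Let $\operatorname{cl}_\nu$ clip each coordinate at $\pm C\lambda s_t/\sqrt h$. Suppressing the index $i$, define
$$y_\nu=(W+\Delta)P_0\phi+a+\sum_{\nu'\le\nu}\frac{G_{\nu'}O_{\nu'}\phi}{\sqrt h},\qquad
w_\nu=\sum_{\nu'\le\nu}\operatorname{cl}_{\nu'}\Big(\frac{G_{\nu'}O_{\nu'}e}{\sqrt h}\Big).$$
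Then $\|w_\nu\|_\infty\le C\lambda^2s_t/\sqrt h$. Let $Y_\nu$ be the norm of the part removed by clipping at step $\nu$. By (5), $\|Q_te\|\le s_{t+1}$, so Gaussian tails give $\mathbb EY_\nu^2\le\zeta^2$.

Let $\tau_\nu^2=\sum_{\nu'>\nu}\|O_{\nu'}\phi\|^2$, and define $\tau'_\nu$ from $\phi'$ in the same way. Then
$$\tau_\nu^2=\bar c\,\|P_t^\perp\phi\|^2+(1-\bar c)\|P_{t+1}^\perp\phi\|^2,$$
where $\bar c=c_m$ if $m<m_*$ and $\bar c=0$ otherwise. Thus (5) gives $|\tau_\nu-\tau'_\nu|\le s_{t+1}$. We track
$$X_\nu(v)=\rho_v(y_\nu,\tau_\nu)-\rho_v(y_\nu+w_\nu,\tau_\nu'),\qquad\text{which satisfies } |X_0(v)|\le s_0.$$

Let $\mathbb E_\nu$ denote expectation over $G_\nu$ given the earlier matrices. Since Gaussian variances add, $\mathbb E_\nu\rho_v(y_\nu,\tau_\nu)^2=\rho_v(y_{\nu-1},\tau_{\nu-1})^2$. The conditional variance of $\rho_v(y_\nu,\tau_\nu)$ is at most $B^2/h\le\varepsilon^2$. Both statements also hold for the second term of $X_\nu$ if the current increment is left unclipped. Hence
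$$|\mathbb E_\nu X_\nu(v)-X_{\nu-1}(v)|\le3\varepsilon.\tag{6}$$

**Step 4: Concentration of each increment.** Replacing $G_\nu$ by $G_\nu+\Gamma$ changes each of $X_{\nu,i}(v)$ and $Y_{\nu,i}$ by at most
$$h^{-1/2}\big(C\lambda^3s_t\|\Gamma Q_t\tilde\phi_{ti}\|+\|\Gamma Q_te_i\|\big).\tag{7}$$
To see this for $X$, first change $y_\nu$ and apply (2), then change $w_\nu$. In the first change, use
$$\sqrt{c_m}\min\big(2,\,C\lambda^3s_t/\tau_\nu\big)\le C\lambda^3s_t\,(\|P_t^\perp\phi\|^2+\zeta^2)^{-1/2}.$$
This inequality follows from $s_t\ge\zeta$, together with $\tau_\nu\ge\sqrt{c_m}\|P_t^\perp\phi\|$ when $m<m_*$, and with $B\sqrt{c_m}\le\zeta$ when $m=m_*$.

Fix a projection $P$ of rank $k\in[b,p]$. Let $\mathcal N$ be a $\zeta$-net of the ball of radius $n^C$ in its range, with $\ln|\mathcal N|\le Ck\lambda$. Put
$$Z_{\nu,i}=Y_{\nu,i}+\max_{v\in\mathcal N}|X_{\nu,i}(v)-\mathbb E_\nu X_{\nu,i}(v)|.$$
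By (7), each $X_{\nu,i}(v)$ is $C\lambda^3s_t/\sqrt h$-Lipschitz in $G_\nu$. Since $k_t\le h$, (F1) gives $\mathbb E_\nu Z_{\nu,i}^2\le C\lambda^7\bar\varepsilon^2k$.

The norm $\|Z_\nu\|_n$ has a much smaller Lipschitz constant. By (3), (4) and (7), it is at most
$$Ch^{-1/2}\big(\lambda^3s_t/\sqrt{k_t}+\varepsilon\big)\le C\lambda^3\bar\varepsilon/\sqrt h .$$
Therefore, for any absolute constant $C_1$, with probability at least $1-e^{-C_1hk\lambda}$,
$$\|Z_\nu\|_n\le C\lambda^{7/2}\bar\varepsilon\sqrt k.\tag{8}$$
The rank-$k$ projections have an $n^{-C}$-net in spectral norm of size $e^{Chk\lambda}$. For $C_1$ large, (8) holds for all $\nu$, all $k\in[b,p]$ and all net projections, outside an event of probability $n^{-hb}$.

**Step 5: Conclusion.** Assume this event does not occur, and that $\|W\|\le3$. Since $\Delta=\Delta P_0$, the vector $y_{\nu_*}$ is the preactivation of $\phi$. The vector $y_{\nu_*}+w_{\nu_*}$ is within $(3+\Lambda)s_0+\sum_\nu Y_\nu$ of the preactivation of $\phi'$. Also $\tau_{\nu_*}=\tau'_{\nu_*}=0$. Summing (6) and (8) gives
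$$\Big\|\max_{v\in\mathcal N}\big|\|T\phi_i-v\|-\|T\phi'_i-v\|\big|\Big\|_n\le C\Lambda\lambda^6\bar\varepsilon\sqrt k.$$

The outputs have norm at most $5\Lambda B\le5n^2$. For such vectors,
$$D_P(y,y')\le C\max_{v\in\mathcal N}\big|\|y-v\|-\|y'-v\|\big|+C\zeta .$$
Indeed, taking $v$ near $Py$ and near $Py'$ compares the residual norms. Taking $v$ of norm about $n^C$ in the direction of $P(y-y')$ bounds $\|P(y-y')\|$.

This proves the required inequality for net projections. It extends to all projections of rank in $[b,p]$, because $D_P$ is $Cn^2$-Lipschitz in $P$. Ranks below $b$ follow by monotonicity. For $k>p$, use $D_P\le10\Lambda B\le10\Lambda\varepsilon\sqrt k$. ∎

## A.4. Proof of Lemma 4.4

**Proof Sketch.** Sampling preserves the norms of combinations of columns up to an additive error. This aligns the two feature maps in operator norm, and it also controls the residual norms.

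**Step 1: Additive norm preservation.** Let $M_i=[\Phi/\sqrt n,\ \phi_i/\sqrt b]$ and $\epsilon_0=CH\sqrt{\lambda/p}$. By (1), row $j$ of $M_i$ has squared norm at most $H^2\pi_j$. Apply (F2) after multiplying on both sides by $(M_i^\top M_i+t^2I)^{-1/2}$. With probability at least $1-1/n$,
$$\big|\|SM_i\beta\|^2-\|M_i\beta\|^2\big|\le(\epsilon_0/t)\big(\|M_i\beta\|^2+t^2\|\beta\|^2\big)$$
for all $i$, all $\beta$, and all $t=2^j\epsilon_0\le2\max(H,\epsilon_0)$ with $j\ge0$. For a unit vector $\beta$, choose $t$ between $\max(\epsilon_0,\|M_i\beta\|)$ and twice that value. With $\epsilon_1=4\epsilon_0$, this gives
$$\big|\|SM_i\beta\|-\|M_i\beta\|\big|\le\epsilon_1\|\beta\|.\tag{9}$$
The claim about column norms follows.

**Step 2: Alignment.** Take polar decompositions $\Phi/\sqrt n=OK$ and $S\Phi/\sqrt n=O'K'$, where $K,K'$ are positive semidefinite and $O,O'$ are partial isometries. By (9), for $t\ge4\epsilon_1$ the matrix $K'^2+t^2I$ lies between $(1\pm2\epsilon_1/t)(K^2+t^2I)$. In the identity
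$$K-K'=\frac2\pi\int_0^\infty t^2\big[(K'^2+t^2I)^{-1}-(K^2+t^2I)^{-1}\big]dt,$$
the integrand therefore has norm at most $\min\{1,\ 4\epsilon_1/t,\ \epsilon_1(2H+\epsilon_1)/t^2\}$. Hence $\|K-K'\|\le C\lambda\epsilon_1$.

Let $U$ be an isometric polar factor of the contraction $J=OO'^\top:\mathbb R^p\to\mathbb R^h$. Then $\|(U-J)y\|^2\le\|y\|^2-\|Jy\|^2$. For $y=O'K'\beta$, the right side equals $\|(I-O^\top O)(K'-K)\beta\|^2$. Since $JO'K'=OK'$, the matrix $\Phi'=US\Phi$ satisfies
$$\|\Phi-\Phi'\|\le\sqrt n\,\epsilon_2,\qquad\epsilon_2=C\lambda\epsilon_1.\tag{10}$$

**Step 3: Residual norms.** Fix any projection $P$ of rank $k$. By (10), $\|P(\Phi-\Phi')\|_F^2\le nk\epsilon_2^2$. Let $N=P^\perp\Phi$ and $N'=P^\perp\Phi'$ have column norms $\tau_i$ and $\tau_i'$. Indices with $\max(\tau_i,\tau'_i)\le\epsilon_1$ contribute at most $n\epsilon_1^2$ to $\sum_i(\tau_i-\tau_i')^2$. The remaining indices fall into $C\lambda$ groups, on each of which $s\le\max(\tau_i,\tau'_i)\le2s$ for some $s$.

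Restrict all matrices to a subset $\mathcal I$ of one group. Let $\Pi$ project $\mathbb R^{\mathcal I}$ onto the sum of the row spaces of $P\Phi$ and $P\Phi'$, so $\operatorname{rank}\Pi\le2k$. Put $Y=N\Pi$ and $Y'=N'\Pi$. Then $N-Y=\Phi(I-\Pi)$ and $N'-Y'=\Phi'(I-\Pi)$. By (9),
$$\big|\|N_i-Y_i\|-\|N'_i-Y_i\|\big|\le \omega_i:=\epsilon_1\sqrt{b+n\Pi_{ii}}+\|Y_i-Y_i'\|.$$
Let $\omega'_i$ be the norm of the projection of $N_i-N'_i$ onto the column space of $Y$. By (10), $\sum_{i\in\mathcal I}(\omega_i^2+\omega_i'^2)\le Cn(b+k)\epsilon_2^2$.

Since $\|Y\|_F^2\le4s^2|\mathcal I|$, at least half of the indices in $\mathcal I$ have $\|Y_i\|\le3s$. For those indices, the identity
$$\tau_i^2-\tau_i'^2=\|N_i-Y_i\|^2-\|N'_i-Y_i\|^2+2\langle N_i-N'_i,Y_i\rangle$$
gives $|\tau_i-\tau'_i|\le10\omega_i+6\omega'_i$. Remove them and repeat. Each group is exhausted after $C\lambda$ rounds, so
$$\sum_i(\tau_i-\tau'_i)^2\le C\lambda^2n(b+k)\epsilon_2^2.$$
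Thus $d_{[n]}(\Phi,\Phi')\le C\lambda\epsilon_2\le CH\lambda^3/\sqrt p$. ∎

## A.5. Proof of Theorem 4.5

**Proof Sketch.** If a set is shattered, each labeling is realized by one fixed control with probability at least $e^{-hb}$. Subsampling transfers this to a width-$p$ network, with probability at least $e^{-Cpb}$. Only $e^{\widetilde O(pb)}$ labelings can be that likely.

We first prove the following statement.

**Claim.** *Suppose that $n\ge3$ fixed inputs are $\gamma$-shattered with fixed thresholds on a subset of $\Omega$ of probability at least $e^{-hr}$. Then $n\le K_n\mathcal C(\gamma)$.*

We may assume $\gamma\ge1/n$. Put
$$b=\lceil CL^2r\ln(2\Lambda n)\rceil,\qquad B=2(6\Lambda)^L,\qquad p=\big\lceil(C\Lambda L\lambda)^{CL}\kappa^2b/\gamma^2\big\rceil .$$
If $p>n$, the claim holds. If $p>h$, then (F6) gives $2^n\le e^{hb}$, so $n\le2pb$ and the claim holds again. Assume from now on that $p\le\min(n,h)$.

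**Step 1: One control for each labeling.** Fix $\chi\in\{\pm1\}^n$. By (F6) and the pigeonhole principle, there are a fixed control $\theta$ and an event $E\subseteq\Omega$, with $\Pr(E)\ge e^{-hb}$, on which $\theta$ realizes $\chi$ with margin $3\gamma/4$ for some $u$. Let $\Phi_0$ be the input matrix, and let $\Phi_l=T_l\Phi_{l-1}$.

**Step 2: A narrow network.** A uniformly random rotation $O$ satisfies $\mathbb E\sum_j\max_i(Ox_i)_j^2\le C\lambda$. Apply Lemma 4.4 to a suitable rotation of $\Phi_0$, with $\pi$ proportional to the left side of (1). This gives a fixed $\Psi_0\in\mathbb R^{p\times n}$ with column norms at most 2, and a fixed isometry $U_0$ with $d_{[n]}(\Phi_0,U_0\Psi_0)\le C\lambda^4/\sqrt p$. Neither depends on $\chi$.

Recursively define
$$\Phi'_l=T_l(U_{l-1}\Psi_{l-1}),\qquad\Psi_l=S_l\Phi_l',$$
where $S_l$ and $U_l$ come from Lemma 4.4 applied to $\Phi'_l$. If the conclusion of that lemma fails, let $U_l$ be a fixed isometry. Until a failure occurs, all columns at layer $l$ have norm at most $2(6\Lambda)^l$ on $\Omega$.

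Under (B), take $\pi$ uniform, so that (1) holds with $H=2\kappa$.

Under (H), take $\pi$ proportional to the left side of (1). By (F1), outside an event of probability $n^{-hb}$,
$$\sum_j\max_i(W_lU_{l-1}\Psi_{l-1})_{ji}^2\le CB^2b\lambda .$$
The terms involving $\Delta_l$ and $a_l$ contribute at most $CrB^2$, because $\|\Delta_l\|_F^2\le r\Lambda^2$. Thus (1) holds with $H=CB\sqrt\lambda$.

The matrices $\Phi_{l-1}$ and $U_{l-1}\Psi_{l-1}$ are independent of $W_l$. Lemmas 4.3 and 4.4 and the triangle inequality therefore give sets $A_l$, with $|A_l|\ge n-ln/(8L)$, such that $d_{A_l}(\Phi_l,U_l\Psi_l)\le\varepsilon_l$, where
$$\varepsilon_0=C\kappa B\lambda^4/\sqrt p,\qquad\varepsilon_l=C\Lambda\sqrt L\lambda^7\varepsilon_{l-1}+\varepsilon_0 .$$
Our choice of $p$ ensures $2b\varepsilon_L^2\le\gamma^2/32$. Test the distance with the projection onto the line through $u$. By Markov's inequality, $u^\top U_L\Psi_L$ is within $\gamma/2$ of $u^\top\Phi_L$ on at least $3n/4$ inputs. It thus realizes $\chi$ on those inputs with margin $\gamma/4$.

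The $\Psi_l$ are the features of a width-$p$ network on the inputs $\Psi_0$. It has activation $\sigma_p$, sampled gates, and parameters
$$\widehat W_l=S_lW_lU_{l-1},\qquad\widehat\Delta_l=S_l\Delta_lU_{l-1},\qquad\hat a_l=S_la_l .$$
For any matrix $N$ fixed before $S_l$ is drawn, $\mathbb E\|S_lN\|_F^2\le\|N\|_F^2$. So on $\Omega$ these three parameters have norm at most $4n$, except with probability $1/n$.

Now condition on $E$. The failure probabilities over $W$ grow by a factor of at most $e^{hb}$, and the bounds on sampling failures are unchanged. The total is at most $CL/n\le1/2$. Hence the whole construction succeeds with conditional probability at least $1/2$.

**Step 3: Counting under (H).** Every $\chi$ is realized on $3n/4$ inputs by a width-$p$ network with norms at most $8n$. Apply (F6) with zero backbone, rank $p$ and $\eta=\gamma/8$, and then (F4). We get $2^n\le e^{CL^2p^2\lambda}\,2^ne^{-n/8}$. This proves the claim under (H).

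**Step 4: Counting under (B).** Here the matrices $\widehat W_l$ carry little information about $\chi$. Let $Q_0$ be the law of $SG$, where $S$ samples uniformly and $G$ is an independent $h\times p$ matrix of i.i.d. $N(0,1/h)$ entries. Let $Q=Q_0^{\otimes L}$, and let $\nu$ be the law of $(\widehat W_l)_{l\le L}$ given $E$.

Given $E$, the $S_l$ are still independent of $W$ and of one another. The isometry $U_{l-1}$ is determined by $W_{<l}$ and $S_{<l}$. Right multiplication by it sends the Gaussian law $\mathsf P_l$ of $W_l$ to the law of $G$. Each row is selected by $S_l$ with probability at most $p/h$. The chain rule, convexity, data processing and (F5) give
$$\begin{aligned}\mathrm{KL}(\nu\|Q)&\le\sum_l\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\widehat W_l\mid W_{<l},S_{<l},E)\,\big\|\,Q_0\big)\\
&\le\frac ph\sum_l\mathbb E\,\mathrm{KL}\big(\operatorname{law}(W_l\mid W_{<l},E)\,\big\|\,\mathsf P_l\big)=\frac ph\ln\frac1{\Pr(E)}\le pb .\end{aligned}$$

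Take the net of (F6) for width $p$, rank $r$, norms $4n$ and $\eta=\gamma/8$. Let $\mathcal G_\chi$ be the set of narrow backbones with norms at most $4n$ for which some net element agrees with $\chi$ on at least $3n/4$ inputs. Step 2 shows $\nu(\mathcal G_\chi)\ge1/2$. By (F5), $Q(\mathcal G_\chi)\ge e^{-2pb-2}$.

The law $Q$ does not depend on $\chi$. By (F4), each backbone lies in at most $e^{CL^2pr\lambda}2^ne^{-n/8}$ of the sets $\mathcal G_\chi$. Summing over $\chi$ gives
$$n/8\le2pb+2+CL^2pr\lambda,$$
which proves the claim under (B).

**Step 5: All subsets and thresholds.** Return to the set $X$ of the theorem. Let $n_0=\lfloor K_n\mathcal C(\gamma/2)\rfloor+3$, with the constant of the claim. We may assume $n_0\le n$. On $\Omega$, a $\gamma$-shattered set is $\gamma/2$-shattered with thresholds in $\gamma\mathbb Z\cap[-2B,2B]$. There are at most $e^s$ pairs consisting of an $n_0$-subset and such thresholds, where $s=Cn_0L\ln(2\Lambda n)$.

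If $hr\ge s+t$, the claim and a union bound give $\Pr(\Omega\cap\{\operatorname{fat}_\gamma\ge n_0\})\le e^{-t}$. If $hr<s+t$, then (F6) gives $\operatorname{fat}_\gamma\le CL^2(s+t)\ln(2\Lambda n)$ throughout $\Omega$. Enlarging the constant in $K_n$ completes the proof. ∎

## A.6. Proof of Theorem 4.6

Let $Z=c^{-1}\sum_j\sup_{f\in\mathcal F_W}|R_j(f)-\widehat R_j(f)|$, where $R_j$ and $\widehat R_j$ are the risks for $\ell_j$. Every gap in the theorem is at most $VZ$.

Fix $W\in\Omega$, so that $\mathcal F_W$ is bounded by $B=2(6\Lambda)^L$. Symmetrization and scalar contraction give $\mathbb EZ\le4\mu\,\mathbb E\hat{\mathfrak R}(\mathcal F_W)+2M/\sqrt n$, where $\hat{\mathfrak R}$ is the empirical Rademacher complexity. Apply McDiarmid's inequality to $Z$ and to $\hat{\mathfrak R}$. With probability at least $1-\delta/2$,
$$Z\le4\mu\hat{\mathfrak R}(\mathcal F_W)+C(M+\mu B)\sqrt{\ln(2/\delta)/n}.$$

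Next condition on the sample. Apply Theorem 4.5 at all dyadic $\gamma\in[1/n,1]$, with $t=\ln(C\lambda/\delta)$, and use (F3). Under (B), take $a=\min(B,8/n)$. This gives $\hat{\mathfrak R}\le K_n(\kappa r+\sqrt t)/\sqrt n$, after enlarging $K_n$. Under (H), take $a=\min(B,8\sqrt r\,n^{-1/4})$. This gives $\hat{\mathfrak R}\le K_n(\sqrt r\,n^{-1/4}+\sqrt{t/n})$. ∎

# B. Proof of Theorem 5.1

**Proof Sketch.** The first update stores about $r/\gamma^2$ Reed–Muller codewords, each carrying almost $r$ bits. An input selects a codeword and a position. The first layer shifts the codeword to that position, and the second layer decodes the bit.

Let $q$ be a power of two in $[(\log_2r)^{2/\alpha},\,2(\log_2r)^{2/\alpha}]$. Put
$$k=\lfloor\log_qr\rfloor,\qquad N=q^k,\qquad m=\lfloor(24q^2\gamma)^{-2}\rfloor,\qquad D=90q^2 .$$
For large $r$, we have $q\ge8$, $k\ge2$, $m\ge1$ and $h\ge2mN$.

**Step 1: The code.** For a polynomial $P$ on $\mathbb F_q^k$ of degree at most $q-2$, define $\omega(v)=(-1)^{\operatorname{Tr}P(v)}/\sqrt N$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Since $\sum_{t\in\mathbb F_q}P(v+tw)=0$, every line $\ell$ through the origin satisfies
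$$\operatorname{sign}\omega(v)=\prod_{w\in\ell\setminus\{0\}}\operatorname{sign}\omega(v+w).\tag{11}$$
For uniformly random $P$, the signs are uniform and four-wise independent. They are fully independent on an interpolation set $\mathcal I$ of size $\binom{k+q-2}k\ge(q/k)^k\ge N^{1-\alpha/2}$.

Let $\mathsf H$ be the orthogonal Walsh–Hadamard matrix of the additive group $\mathbb F_q^k$, and let $\hat\omega=\mathsf H\omega$. Four-wise independence gives $N\,\mathbb E\|\hat\omega\|_4^4\le3$. Call $\omega$ *good* if $N\|\hat\omega\|_4^4\le16$, an event of probability at least $13/16$. Clipping the coordinates of a good $\hat\omega$ at $\pm D/\sqrt N$ changes it by at most $1/D$ in norm, because $(|t|-s)_+\le t^2/(4s)$.

Draw $mN$ independent codewords, and let $\widehat Z$ have columns $\hat\omega_i$. Conditionally on all being good, $\mathbb E\hat\omega_i\hat\omega_i^\top\preceq2I/N$. So (F2) gives $\|\widehat Z\|^2\le Cm\ln N$ with conditional probability at least $1/2$. Call a tuple *admissible* if all its codewords are good and this norm bound holds.

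Admissible tuples have probability at least $\frac12(13/16)^{mN}>e^{-mN|\mathcal I|/8}$. By (F4), their signs shatter a fixed set of at least $mN|\mathcal I|/4$ pairs $(i,v)$. For large $r$,
$$\frac{mN|\mathcal I|}4\ge\frac{(r/q)^{2-\alpha/2}}{Cq^4\gamma^2}\ge\frac{r^{2-\alpha}}{\gamma^2}.$$
Take the inputs $x_{i,v}=\epsilon(e_i,e_v)\in\mathbb R^{mN+N}$ for these pairs, with $\epsilon=1/(16D^3)$. It remains to show that, for each admissible tuple, some control outputs $\operatorname{sign}\omega_i(v)$ with margin $\gamma$.

**Step 2: An ideal decoder.** Let $t=\mathsf He_v$, whose entries are $\pm1/\sqrt N$. Let $s=\operatorname{clip}(\hat\omega_i)/D$, whose entries have magnitude at most $1/\sqrt N$. Put $y^\circ=(t+s,-t-s)\in\mathbb R^{2N}$. Then
$$(t+s)_++(-t-s)_+-\mathbf 1/\sqrt N=\sqrt N\,t\odot s .$$
Multiplication by the character $\sqrt N\,t$ corresponds to translation by $v$. Hence the affine map
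$$\mathcal S(y_1,y_2)=D\,\mathsf H(y_1+y_2-\mathbf 1/\sqrt N)$$
sends $y^\circ_+$ to within $1/D$ of $\omega_i(v+\cdot)$.

For each line $\ell$ through the origin and each $j\in\{0,\dots,q-1\}$, define
$$\mathcal O(\psi)_{\ell,j}=\frac1q\Big(\frac{q+1-2j}{\sqrt N}-\sum_{w\in\ell\setminus\{0\}}\psi_w\Big).$$
The punctured lines are disjoint. So this affine map has at most $2N$ outputs, linear part of norm at most 1, and offset of norm at most 2.

Let $o^\circ=\mathcal O(\omega_i(v+\cdot))$. If $n_\ell$ counts the negative entries of $\omega_i(v+\cdot)$ on $\ell\setminus\{0\}$, then $o^\circ_{\ell,j}=2(n_\ell-j+1)/(q\sqrt N)$. Set $\beta_0=1$, $\beta_1=-3$ and $\beta_j=4(-1)^j$ for $j\ge2$. Taking second differences shows that $\sum_j\beta_j(n_\ell-j+1)_+=(-1)^{n_\ell}$.

The vector $u^\circ_{\ell,j}=\beta_j/(4\sqrt{2N})$ has norm at most 1. By (11),
$$\operatorname{sign}\omega_i(v)\cdot\langle u^\circ,o^\circ_+\rangle=\frac{N-1}{q-1}\cdot\frac1{2\sqrt2\,qN}\ge\frac1{3q^2}.\tag{12}$$
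All entries of $y^\circ$ and $o^\circ$ have magnitude at most $2/\sqrt N$.

**Step 3: Placing the decoder on the backbone.** Let $J_1$ and $J_2$ be the isometries into $\mathbb R^h$ that copy each coordinate $\lfloor h/(2mN)\rfloor$ and $\lfloor h/(2N)\rfloor$ times respectively, with equal positive weights. Set the gates to 1 on the neurons used and to 0 elsewhere. Put $\eta=1/(4D\sqrt m)$, $a_1=0$ and $u=J_2u^\circ$. Define the updates and $a_2$ by
$$\Delta_1=\frac\eta\epsilon\,J_1\binom{I}{-I}\big[\widehat Z/D,\ \mathsf H,\ 0\big],\qquad
\Delta_2y+a_2=D\eta\,J_2\,\mathcal O\big(\mathcal S(J_1^\top y/\eta)\big).$$
Both updates factor through $\mathbb R^N$, so they have rank at most $r$. The norms of $\Delta_1$, $\Delta_2$ and $a_2$ are at most $CD^2\sqrt{\ln N}\le\Lambda$.

Suppose that $\|W_2\|\le3$, and that every column of $W_1$ has norm at most $2/\sqrt m$ on the rows used, of which there are at most $h/m$. By (F1), this fails with probability at most $e^{-h/2}+he^{-h/(2m)}\le(h+1)e^{-\gamma^2h}$. The event does not depend on the tuple.

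The vectors $\eta J_1y^\circ$ and $D\eta J_2o^\circ$ have entries of magnitude at most $1/\sqrt h$, where $\sigma_h$ agrees with the ReLU. In the first layer, the backbone contributes an error of at most $4\epsilon/\sqrt m=\eta/D^2$. Clipping contributes at most $\sqrt2\eta/D^2$. Thus $T_1x_{i,v}$ is within $3\eta/D^2$ of $\eta J_1y^\circ_+$, and it has norm at most $3\eta$.

The second preactivation therefore differs from $D\eta J_2o^\circ$ by at most
$$D\eta\Big(\frac1D+\frac{3\sqrt2}D\Big)+9\eta\le15\eta=\frac{D\eta}{6q^2}.$$
Combined with (12), this gives the correct sign with margin at least $D\eta/(6q^2)=1/(24q^2\sqrt m)\ge\gamma$.

When $m=1$, the same column bound holds for all $h$ rows of $W_1$, so every gate may be set to 1. This is the case used in Remark 5.2. ∎
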